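# ROBUST OPTIMIZATION WITH CONTINUOUS DECISION-DEPENDENT UNCERTAINTY: AN APPROXIMABILITY CLASSIFICATION FOR NONNEGATIVE COSTS AND RUNNING-TIME EXPONENTS UNDER ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun, and Yang proved that robust optimization with continuous decision-dependent uncertainty (RO-CDDU) is strongly $\mathcal{NP}$-hard. We sharpen their theorem to a classification, for instances with bounded sets, nonnegative costs, and a fixed number of integer variables. Let $D$ bound the dimension of the uncertainty, $R$ the rank of its dependence on the decision, and $\kappa$ the number of objective pieces. Every choice of finite or infinite bounds gives one of four outcomes: polynomial solvability, strong $\mathcal{NP}$-hardness with an FPTAS, a PTAS but no efficient PTAS unless $\mathrm{FPT}=\mathrm{W}[1]$, or no finite approximation ratio unless $\mathcal P=\mathcal{NP}$. Under the exponential time hypothesis (ETH) and for $D\ge2$, the optimal exponent of the input length for exact solution is $\Theta(D\min\{R,\kappa\})$. If moreover $R\ge2$, $\kappa=\infty$, and $0<\varepsilon\le1/25$, the optimal exponent for a $(1+\varepsilon)$-approximation is $\Theta(\min\{D+R,(\Theta(1)/\varepsilon)^{(D-1)/2}\})$.

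**Key words.** Robust Optimization, Decision-dependent Uncertainty, Approximation Schemes

**AMS subject classifications.** 90C17, 90C60, 68W25

## 1 Introduction

Robust optimization protects a decision against the worst scenario in an uncertainty set [3]. For a polyhedral set that is independent of the decision, duality turns a robust linear program into an ordinary one. Convexity is lost once the decision can move the set. Motivated by demand response management, Chen, Sun, and Yang [5] introduce the RO-CDDU model

$$F^*=\min_{(x,y)\in\Omega,\ y\in\mathbb Z^{n_y}}F(x,y),\qquad F(x,y)=\max_{\xi\in\Xi(x)}\ \max_{k=1,\dots,K}f_k(x,y,\xi).\tag{1.1}$$

Here $\Omega\subseteq\mathbb R^{n_x+n_y}$ is a polyhedron, the set $\Xi(x)=\{\xi\in\mathbb R^{n_\xi}:W\xi\le h-Tx\}$ has $l$ inequalities, and $f_k=a_k^\top x+b_k^\top y+c_k^\top\xi+d_k$. The data are rational, with total binary length $L$. Throughout, $n_y\ge0$ is fixed, and constants in running times may depend on it. The number $n_x$ of continuous variables is unrestricted.

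Theorem 2.1 of [5] states that (1.1) is strongly $\mathcal{NP}$-hard for every $n_y$. In its proof, $n_\xi$, $\operatorname{rank}T$, and $K$ all grow with the input. We determine which of them cause the hardness, and how well the problem can be approximated, under two assumptions.

**Assumption 1.** *The set $\Omega$ is bounded and contains a point with integer $y$. The set $\Xi(x)$ is nonempty and bounded for all $(x,y)\in\Omega$.*

**Assumption 2.** *We have $f_k(x,y,\xi)\ge0$ for all $k$, all $(x,y)\in\Omega$, and all $\xi\in\Xi(x)$.*

Assumption 2 makes approximation ratios meaningful. It does not restrict exact optimization, since a common constant can be added to all pieces. Without it, our approximation algorithms retain the additive guarantee (3.3).

For $D,R,\kappa\in\{1,2,\dots,\infty\}$, let $\mathcal C(D,R,\kappa)$ be the class of instances that satisfy both assumptions and have
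$$n_\xi\le D,\qquad \operatorname{rank}T\le R,\qquad K\le\kappa.$$
For rational $\varepsilon\ge0$, let $e(D,R,\kappa,\varepsilon)$ be the infimum of all $\alpha\ge1$ such that, on this class, some deterministic $O(L^\alpha)$-time algorithm finds a feasible point with $F\le(1+\varepsilon)F^*$. The constant in $O(L^\alpha)$ may depend on all four parameters.

Several works study the exact complexity of decision-dependent uncertainty. Reference [15] proves $\mathcal{NP}$-hardness for robust linear programs with decision-dependent polyhedral sets. Reference [16] places static and adaptive robust problems in complexity classes according to whether their sets are continuous or discrete. Reference [5] identifies polynomial cases for two special families of uncertainty sets.

The closest results on bounded parameters concern bilevel linear programming. The threshold version of (1.1) with $n_y=0$ is a pessimistic bilevel program with an indifferent follower and $K$ coupling constraints. Reference [7] solves the optimistic problem in polynomial time for a fixed number of follower variables, and Reference [4] shows that it is $\mathrm{W}[\mathrm P]$-complete in that parameter. Reference [10] proves that the pessimistic problem is strongly $\mathcal{NP}$-hard for a fixed number of follower variables, but polynomial for a fixed number of follower constraints. Reference [19] proves hardness with one leader variable that enters one follower constraint, when the two objectives need not be opposed. These results concern exact solution. Our contribution lies in the approximation schemes, the approximation gaps, and the matching exponents.

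Our main results are as follows.

1. We classify the approximability of every class $\mathcal C(D,R,\kappa)$ (Table 1 and Theorem 4.1). With $K=1$, one nonzero entry in $T$ already gives strong $\mathcal{NP}$-hardness, and two exclude every finite ratio unless $\mathcal P=\mathcal{NP}$.
2. Under ETH, $e(D,R,\kappa,0)=\Theta(D\min\{R,\kappa\})$ whenever $D\ge2$ and the product is finite (Theorem 4.2(a)).
3. Approximation replaces the product $DR$ by the sum $D+R$. Under ETH, for $2\le D<\infty$, $R\ge2$, and $0<\varepsilon\le1/25$,
$$\gamma\min\{D+R,\ (5\varepsilon)^{-(D-1)/2}\}\ \le\ e(D,R,\infty,\varepsilon)\ \le\ C\min\{D+R,\ (C/\varepsilon)^{(D-1)/2}\},$$
with constants $\gamma,C>0$. Theorem 4.2(b) also covers finite $\kappa$, up to an additional factor $1+\log\kappa/\log(1/\varepsilon)$.

**Table 1.** Approximability of $\mathcal C(D,R,\kappa)$.

| Bounds | Algorithm | Hardness |
|---|---|---|
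| $D=1$, or both $D$ and $\min\{R,\kappa\}$ finite | exact, polynomial | — |
| $D=\infty$, $R=1$ | FPTAS | strongly $\mathcal{NP}$-hard |
| $2\le D<\infty$, $R=\kappa=\infty$ | PTAS | strongly $\mathcal{NP}$-hard; no EPTAS unless $\mathrm{FPT}=\mathrm W[1]$ |
| $D=\infty$, $R\ge2$ | — | no finite ratio unless $\mathcal P=\mathcal{NP}$ |

A PTAS achieves ratio $1+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$. It is an EPTAS if its running time is $\psi(\varepsilon)L^{O(1)}$ for a computable $\psi$, and an FPTAS if its running time is $(L/\varepsilon)^{O(1)}$.

Section 2 gives the reductions and Section 3 the algorithms. Section 4 combines them into the two main theorems, and Section 5 concludes.

## 2 Computational Complexity

We reduce from the multicolored clique problem (MC). Its input is a graph whose vertices form $n\ge2$ classes, each indexed by $\{0,\dots,N-1\}$ with $N\ge2$. It asks for a clique with one vertex in each class. MC is $\mathcal{NP}$-complete, and $\mathrm W[1]$-hard with parameter $n$ [6].

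Let $\Lambda$ be the polytope of all $\lambda\ge0$ with
$$\sum_v\lambda_{jv}=1\ \ \forall j,\qquad \lambda_{jv}+\lambda_{j'v'}\le1\ \text{ for nonadjacent }(j,v),(j',v')\text{ with }j\ne j'.$$
It contains the point with all entries $1/N$. For a yes-instance, it contains a 0/1 point. For a no-instance, every $\lambda\in\Lambda$ has a *diffuse* class $j$, meaning that $\lambda_{jv}\le1/2$ for all $v$. Otherwise the vertices of weight above $1/2$ would form a multicolored clique.

Each reduction below takes polynomial time and produces an instance that satisfies Assumptions 1 and 2. When all parameters other than $N$ are fixed, it writes $O(N^2)$ constraints in $O(N)$ variables and takes $O(N^4)$ time. We fix $y=0$ and omit it.

We first encode many choices in a single number, using two polytopes that approximate a parabola from opposite sides. The first is a large-base variant of the sawtooth representation of the square [20; 2]. The second follows the idea in [12] of expanding a square into products of digits. Let $q\ge1$, $M=4N$, and
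$$\mathcal G=\Big\{\sum_{i=1}^q4v_iM^{-i}:\ v_i\in\{0,\dots,N-1\}\Big\}\subset[0,1].$$
Let $\mathcal E$ consist of all $(\tau_i,\sigma_i)_{i=0}^q\in[0,1]^{2q+2}$ such that
$$M^2\sigma_{i-1}\ge2uM\tau_{i-1}-u^2+\sigma_i+\mathbb 1_{u\text{ odd}}\,(1-2\tau_i),\qquad i=1,\dots,q,\ \ u=0,\dots,M.\tag{2.1}$$

**Lemma 2.1.** *(a) For every $t\in[0,1]$, some point of $\mathcal E$ has $(\tau_0,\sigma_0)=(t,t^2)$. (b) For every $t\in\mathcal G$, all points of $\mathcal E$ satisfy $\sigma_0\ge2t\tau_0-t^2$.*

*Proof of Lemma 2.1.* (a) Set $\tau_0=t$, let $\tau_i$ be the distance from $M\tau_{i-1}$ to the nearest even integer, and set $\sigma_i=\tau_i^2$. The distance to the nearest odd integer is then $1-\tau_i$. Constraint (2.1) becomes $(M\tau_{i-1}-u)^2\ge\tau_i^2$ for even $u$, and $(M\tau_{i-1}-u)^2\ge(1-\tau_i)^2$ for odd $u$. Both hold.

(b) Let $v_1,\dots,v_q$ represent $t$. Put $t_q=0$ and $t_{i-1}=(4v_i+t_i)/M$, so that $t_i\in[0,1]$ and $t_0=t$. We prove $\sigma_i\ge2t_i\tau_i-t_i^2$ by downward induction. The case $i=q$ says $\sigma_q\ge0$. For the step, put $u=4v_i$ and add the rows $u$ and $u+1$ of (2.1) with weights $1-t_i$ and $t_i$:
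$$\begin{aligned}M^2\sigma_{i-1}&\ge2(u+t_i)M\tau_{i-1}-u^2-2ut_i+(\sigma_i-2t_i\tau_i)\\&\ge2(u+t_i)M\tau_{i-1}-(u+t_i)^2.\end{aligned}$$
Division by $M^2$ completes the step. ■

For probability vectors $\lambda_1,\dots,\lambda_q$ on $\{0,\dots,N-1\}$, consider the following system in $(t,s,\rho)$, where $t_q=s_q=0$ and $i=1,\dots,q$:
$$\begin{gathered}0\le\rho_{iv}\le\lambda_{iv}\ \ \forall v,\qquad \sum_v\rho_{iv}=t_i,\qquad Mt_{i-1}=4\sum_vv\lambda_{iv}+t_i,\\ M^2s_{i-1}=16\sum_vv^2\lambda_{iv}+8\sum_vv\rho_{iv}+s_i.\end{gathered}\tag{2.2}$$

**Lemma 2.2.** *System (2.2) is solvable, and every solution has all entries in $[0,1]$. If all $\lambda_i$ are 0/1 vectors, every solution has $t_0\in\mathcal G$ and $s_0=t_0^2$. Otherwise every solution has $s_0>t_0^2$.*

*Proof of Lemma 2.2.* Downward induction gives $0\le Mt_{i-1}\le4N-3$ and $0\le M^2s_{i-1}\le(4N-3)^2$. The choice $\rho_{iv}=t_i\lambda_{iv}$ yields a solution. For any solution, expanding $t_{i-1}^2$ shows that $M^2(s_{i-1}-t_{i-1}^2)-(s_i-t_i^2)$ equals
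$$\sum_{v<v'}\Big[16(v'-v)^2\lambda_{iv}\lambda_{iv'}+8(v'-v)(\rho_{iv'}\lambda_{iv}-\rho_{iv}\lambda_{iv'})\Big].$$
Since $0\le\rho\le\lambda$, each summand is at least $8\lambda_{iv}\lambda_{iv'}$, and it vanishes when $\lambda_{iv}\lambda_{iv'}=0$. Hence $s_0\ge t_0^2$, with equality exactly when all $\lambda_i$ are 0/1 vectors. In that case the recursion for $t$ gives $t_0\in\mathcal G$. ■

**Theorem 2.3.** *An instance of MC with $n$ classes can be transformed into each of the following instances of (1.1).*

*(i) If $n=qK$ for positive integers $q,K$: an instance with $K$ pieces, $n_\xi=2q+4$, and $K$ nonzero entries in $T$, such that $F^*=1+4K^2$ for a yes-instance and $F^*>1+4K^2$ for a no-instance.*

*(ii) An instance with one piece, $n_\xi=2n+2$, and two nonzero entries in $T$, such that $F^*=0$ for a yes-instance and $F^*>0$ for a no-instance.*

*All data are integers bounded by a polynomial in $nN$.*

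*Proof of Theorem 2.3.* (i) Split the classes into $K$ blocks of $q$ classes. Let $\Omega$ consist of $\lambda\in\Lambda$ together with one copy of (2.2) for each block. Write $(t^k,s^k)$ for the pair $(t_0,s_0)$ of block $k$.

The adversary uses two coordinates $\eta\in[0,K]\times[0,K^2]$ to select a block. Put $z_k(\eta)=\eta_2-2k\eta_1+k^2$ and $V=1+4K^2$, and define
$$\Xi(x)=\{(\eta,\tau,\sigma):\ (\tau,\sigma)\in\mathcal E,\ \ z_k(\eta)\ge0,\ \ \tau_0\ge t^k-z_k(\eta)\ \ \forall k\},$$
$$f_k=V+s^k-\sigma_0-2z_k(\eta).$$
The pieces are nonnegative because $\sigma_0\le1$ and $z_k\le2K^2$.

For a given $k$, take $\eta=(k,k^2)$ and the point of Lemma 2.1(a) for $t^k$. Then $z_k=0$ and $z_{k'}=(k-k')^2\ge1$ for $k'\ne k$, so this point lies in $\Xi(x)$. Therefore
$$F(x)\ge V+\max_k\big(s^k-(t^k)^2\big)\ge V.$$
For a no-instance, Lemma 2.2 makes the last inequality strict for every $x\in\Omega$. The function $F$ is piecewise linear and continuous on the polytope $\Omega$, so $F^*>V$.

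For a yes-instance, choose a 0/1 point $\lambda$. Then $t^k\in\mathcal G$ and $s^k=(t^k)^2$. On $\Xi(x)$, Lemma 2.1(b) gives
$$\sigma_0\ge2t^k(t^k-z_k)-(t^k)^2\ge s^k-2z_k.$$
Thus $f_k\le V$ for all $k$, and $F^*=V$.

(ii) Use the same $\Omega$ with one block and $q=n$, and set
$$\Xi(x)=\{(\tau,\sigma)\in\mathcal E:\ \tau_0\ge t_0,\ \sigma_0\le s_0\},\qquad f_1=s_0-\sigma_0\ge0.$$
By Lemmas 2.1(a) and 2.2, $\Xi(x)$ contains a point with $\sigma_0=t_0^2$. Hence $F(x)\ge s_0-t_0^2$, which is positive throughout $\Omega$ for a no-instance. At a 0/1 point $\lambda$, Lemma 2.1(b) gives $\sigma_0\ge t_0^2=s_0$ on $\Xi(x)$, so $F(x)=0$. ■

The next reduction places the choices in well-separated parts of the boundary of the uncertainty set. This creates a gap that does not depend on $N$.

**Theorem 2.4.** *Let $g,\nu$ be positive integers and let $\delta\in(0,1]$ be rational. Let $p_1,\dots,p_K\in\mathbb Q^\nu$ lie in the Euclidean unit ball, with $\|p_k-p_{k'}\|^2\ge\delta$ for $k\ne k'$. An instance of MC with $n\le gK$ classes can be transformed into an instance of (1.1) with $K$ pieces,*
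$$n_\xi=g(\nu+2)-1,\qquad\operatorname{rank}T\le2n,$$
*such that $F^*\le4$ for a yes-instance and $F^*\ge4+\delta$ for a no-instance.*

*Proof of Theorem 2.4.* Take $\Omega=\Lambda$ and define
$$\phi_{jv}(\lambda)=v^2-2v\sum_{v'}v'\lambda_{jv'}+\sum_{v'}(v')^2\lambda_{jv'}.$$
On $\Lambda$, this equals $\sum_{v'}(v-v')^2\lambda_{jv'}$. It is therefore at least $1-\lambda_{jv}$, and it vanishes if $\lambda_{jv}=1$.

The uncertainty consists of $g$ blocks $(\eta^i,\theta^i,\mu^i)\in[-1,1]^{\nu+2}$ with $\sum_i\mu^i=1$. We use this equation to eliminate $\mu^g$. Put
$$z_{ik}(\xi)=\theta^i-2p_k^\top\eta^i+\|p_k\|^2\mu^i,\qquad f_k=4-\sum_iz_{ik}(\xi).$$
Assign distinct pairs $(i,k)$ to the $n$ classes. Besides the bounds on the blocks, $\Xi(\lambda)$ has the constraints
$$\begin{aligned}z_{ik}&\ge-2\delta\,\phi_{jv}(\lambda)\ \ \forall v&&\text{if }(i,k)\text{ is assigned to class }j,\\ z_{ik}&\ge0&&\text{if }(i,k)\text{ is unassigned},\\ \textstyle\sum_iz_{ik}&\le4&&\text{for all }k.\end{aligned}$$
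The last line gives Assumption 2. The decision enters through two linear forms per class, so $\operatorname{rank}T\le2n$.

For $a\in\{0,\delta\}$, let $\xi(i,k,a)$ have $i$th block $(p_k,\|p_k\|^2-a,1)$ and all other blocks zero. At this point, $z_{ik'}=\|p_k-p_{k'}\|^2-a$, and $z_{i'k'}=0$ for $i'\ne i$. All constraints hold, except possibly those of the pair $(i,k)$, where $z_{ik}=-a$. Taking $a=0$ shows that $\Xi(\lambda)\ne\emptyset$.

For a yes-instance, a 0/1 point $\lambda$ forces all $z_{ik}\ge0$, so $F(\lambda)\le4$. For a no-instance, let $(i,k)$ be the pair of a diffuse class $j$ of $\lambda$. Then $\phi_{jv}(\lambda)\ge1/2$ for all $v$. Hence $\xi(i,k,\delta)\in\Xi(\lambda)$, and $F(\lambda)\ge4+\delta$. ■

**Corollary 2.5.** *The following hold for every $n_y$, under Assumptions 1 and 2.*

*(i) RO-CDDU is strongly $\mathcal{NP}$-hard when $K=1$ and $T$ has one nonzero entry.*

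*(ii) When $K=1$ and $T$ has two nonzero entries, no polynomial-time algorithm has a finite approximation ratio, even an instance-dependent one, unless $\mathcal P=\mathcal{NP}$.*

*(iii) When $n_\xi=2$, RO-CDDU is strongly $\mathcal{NP}$-hard. It has no FPTAS unless $\mathcal P=\mathcal{NP}$, and no EPTAS unless $\mathrm{FPT}=\mathrm W[1]$.*

*Proof of Corollary 2.5.* The value of $F$ at a returned point can be computed by $K$ linear programs. Parts (i) and (ii) thus follow from Theorem 2.3.

For (iii), apply Theorem 2.4 with $g=\nu=1$, $K=n$, $p_k=k/n$, and $\delta=1/n^2$. All numerators and denominators are polynomially bounded. A $(1+\varepsilon)$-approximation with $\varepsilon=1/(5n^2)$ decides MC. ■

## 3 Model Reformulations and Algorithms

In this section, Assumption 1 is always in force. Assumption 2 is needed only where stated.

### 3.1 Reformulation Based on Lists of Dual Solutions

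As in [5], let $\mathcal H_k=\{\pi\ge0:W^\top\pi=c_k\}$. Its vertex set $\mathcal V_k$ is nonempty, has at most $l^{n_\xi}$ elements, and can be listed in time $L^{O(n_\xi)}$. For $(x,y)\in\Omega$, define the adversary's value and the width of the uncertainty by
$$G_k(x)=\max_{\xi\in\Xi(x)}c_k^\top\xi=\min_{\pi\in\mathcal V_k}\pi^\top(h-Tx),\qquad w_k(x)=G_k(x)-\min_{\xi\in\Xi(x)}c_k^\top\xi.$$
A *tuple* is an element $(\pi_1,\dots,\pi_K)$ of $\mathcal V_1\times\dots\times\mathcal V_K$. Its *master problem*, which is also used in the alternating direction algorithm of [5], is
$$\min_{(x,y)\in\Omega,\ y\in\mathbb Z^{n_y}}\ \max_k\big\{a_k^\top x+b_k^\top y+d_k+\pi_k^\top(h-Tx)\big\}.\tag{3.1}$$
This is a mixed-integer linear program with a fixed number of integer variables, so it is solvable in polynomial time [11].

The function $F$ is the pointwise minimum of the master objectives over all tuples. Standard size estimates [18] therefore show that (1.1) has an optimal solution $(x^*,y^*)$ of length polynomial in $L$. We fix one such solution. A list of tuples is *$\varepsilon$-accurate* if one of its members satisfies
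$$\pi_k^\top(h-Tx^*)\le G_k(x^*)+\varepsilon w_k(x^*)\qquad\forall k.\tag{3.2}$$

**Proposition 3.1.** *Solve (3.1) for every tuple in an $\varepsilon$-accurate list, and let $(\hat x,\hat y)$ attain the smallest master value. Then*
$$F(\hat x,\hat y)\le F^*+\varepsilon\max_kw_k(x^*).\tag{3.3}$$
*Under Assumption 2, $F(\hat x,\hat y)\le(1+\varepsilon)F^*$.*

*Proof of Proposition 3.1.* Every master objective is at least $F$. At $(x^*,y^*)$, the master objective of the tuple in (3.2) is at most the right-hand side of (3.3). This proves (3.3). Under Assumption 2, $f_k(x^*,y^*,\cdot)$ takes values in $[0,F^*]$ on $\Xi(x^*)$, so $w_k(x^*)\le F^*$. ■

### 3.2 Algorithms to Construct Accurate Lists

We use a standard fact about arrangements. Given $H$ rational affine functions on a rational affine space of dimension $\Delta$, a *cell* is a nonempty set of all points sharing one sign vector in $\{-,0,+\}^H$. There are at most $(2H+1)^\Delta$ cells. By inserting the functions one at a time and solving linear programs, we find a rational point in every cell. The time is $(2H+1)^\Delta$ times a polynomial in the length of the data.

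#### 3.2.1 Exact Enumeration

The exact algorithms adapt the enumeration of bases and cells used for bilevel programs in [7; 10]. For $S\subseteq\{1,\dots,l\}$, let $T_S$ consist of the rows of $T$ in $S$. Let $G_k^S(x)$ be the supremum of $c_k^\top\xi$ subject only to the inequalities of $\Xi(x)$ in $S$. Let $\mathcal V_k^S$ contain the elements of $\mathcal V_k$ supported in $S$, and call $S$ *admissible* if every $\mathcal V_k^S$ is nonempty.

**Lemma 3.2.** *The values $G_k^S(x^*)$ are all finite if and only if $S$ is admissible. In that case, a list containing a tuple with $\pi_k^\top(h-Tx^*)=G_k^S(x^*)$ for all $k$ can be computed in time $L^{O(n_\xi(1+\operatorname{rank}T_S))}$.*

*Proof of Lemma 3.2.* The subsystem is feasible at $x^*$. Its dual polyhedron is the face of $\mathcal H_k$ on which the coordinates outside $S$ vanish, and that face has vertex set $\mathcal V_k^S$. Duality gives the first claim and the formula $G_k^S(x^*)=\min_{\pi\in\mathcal V_k^S}\pi^\top(h-Tx^*)$.

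Consider the functions $(\pi-\pi')^\top(h-Tx)$ for all $k$ and all $\pi,\pi'\in\mathcal V_k^S$. These are at most $Kl^{2n_\xi}$ affine functions of $T_Sx$, which ranges over a space of dimension $\operatorname{rank}T_S$. At one point of each cell, record a minimizing vertex for every $k$. The same vertices are minimizers throughout that cell. The cell containing $T_Sx^*$ supplies the required tuple. ■

**Proposition 3.3.** *RO-CDDU can be solved exactly in time $L^{O(n_\xi\min\{K,\,1+\operatorname{rank}T\})}$, and in polynomial time if $n_\xi=1$.*

*Proof of Proposition 3.3.* The list of all tuples has at most $l^{n_\xi K}$ members and is $0$-accurate. The list of Lemma 3.2 for $S=\{1,\dots,l\}$ is also $0$-accurate. If $n_\xi=1$, two rows define the interval $\Xi(x^*)$, so it suffices to apply Lemma 3.2 to every admissible pair of rows. ■

#### 3.2.2 Slack Rounding Algorithm

Geometric grids are a standard tool for low-rank objectives; see, for example, [13]. We place the grid on the slacks $h-Tx-W\xi$ of the uncertainty set. This avoids enumerating the dual vertices.

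**Theorem 3.4.** *For $\varepsilon\in(0,1)$, an $\varepsilon$-accurate list can be computed in time $(L/\varepsilon)^{O(\Delta+1)}$, where*

*(i) $\Delta=n_\xi+\operatorname{rank}T$ in general;*

*(ii) $\Delta=1$ if $\operatorname{rank}T\le1$;*

*(iii) $\Delta=\operatorname{rank}T$ if $0\in\Xi(x)$ for all $(x,y)\in\Omega$.*

*Proof of Theorem 3.4.* We first compute an affine space $\mathcal A\subseteq\mathbb R^l$ of dimension at most $\Delta$ that contains
$$\zeta^*=h-Tx^*-W\xi^*\ge0$$
for some $\xi^*\in\Xi(x^*)$ of polynomial length.

In case (i), take $\mathcal A=h+\operatorname{im}T+\operatorname{im}W$ and let $\xi^*$ be a vertex of $\Xi(x^*)$. In case (iii), take $\mathcal A=h+\operatorname{im}T$ and $\xi^*=0$.

In case (ii), the set $\{Tx:(x,y)\in\Omega\}$ is a segment, possibly a point. By linear programming, compute points of $\Omega$ giving its endpoints $Tx^0,Tx^1$, and vertices $\xi^i$ of $\Xi(x^i)$. Let $\mathcal A$ be the affine hull of the two vectors $h-Tx^i-W\xi^i$. We have $Tx^*=(1-\theta)Tx^0+\theta Tx^1$ for some $\theta\in[0,1]$ of polynomial length. The point $\xi^*=(1-\theta)\xi^0+\theta\xi^1$ then has the required properties.

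In all cases, each coordinate of $\zeta^*$ is zero or lies in $[2^{-p},2^p]$, where $p$ is a polynomial in $L$ that can be fixed in advance. Put $J=\lceil3/\varepsilon\rceil$ and
$$\Gamma=\{0\}\cup\{2^a(1+b/J):\ a=-p,\dots,p,\ \ b=0,\dots,J-1\}.$$
Form the cells of $\mathcal A$ for the functions $\zeta_i-\omega$, with $i=1,\dots,l$ and $\omega\in\Gamma$. For each cell whose sample point $\zeta'$ is nonnegative, record a tuple with
$$\pi_k'\in\arg\min\{\pi^\top\zeta':\pi\in\mathcal H_k\}.$$
These linear programs are feasible and bounded below by zero. There are $O(lpJ)$ functions, so the running time is as claimed.

Consider the cell of $\zeta^*$. For each $i$, either $\zeta_i'=\zeta_i^*$, or both numbers lie between the same two consecutive positive elements of $\Gamma$. Hence $\zeta'\ge0$, $\zeta^*\le(1+1/J)\zeta'$, and $\zeta'\le(1+1/J)\zeta^*$. Let $\pi_k^*$ be dual optimal at $x^*$. Since dual solutions are nonnegative,
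$${\pi_k'}^\top\zeta^*\le(1+1/J)\,{\pi_k'}^\top\zeta'\le(1+1/J)\,{\pi_k^*}^\top\zeta'\le(1+1/J)^2{\pi_k^*}^\top\zeta^*\le(1+\varepsilon){\pi_k^*}^\top\zeta^*.$$
Every $\pi\in\mathcal H_k$ satisfies $\pi^\top(h-Tx^*)=\pi^\top\zeta^*+c_k^\top\xi^*$. Therefore
$${\pi_k'}^\top(h-Tx^*)-G_k(x^*)\le\varepsilon\,{\pi_k^*}^\top\zeta^*=\varepsilon\big(G_k(x^*)-c_k^\top\xi^*\big)\le\varepsilon w_k(x^*),$$
which is (3.2). ■

The condition in (iii) says that zero deviation is always possible. The demand response uncertainty set (4.3) of [5] has this property.

#### 3.2.3 Constraint Selection Algorithm

When the rank is unbounded, we instead guess a few inequalities that nearly describe $\Xi(x^*)$. The underlying geometry goes back to Dudley [8], and small subsets that preserve directional widths are studied in [1]. We use two published facts.

* There is an absolute constant $C_0\ge1$ with the following property [14]. If a convex body $Y\subset\mathbb R^d$ has its centroid at the origin and $0<\varepsilon'<1/2$, then some polytope $Z$ with at most $C_0^d(\varepsilon')^{-(d-1)/2}$ vertices satisfies $(1-\varepsilon')Y\subseteq Z\subseteq Y$.
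* Every convex body $Q$ has an interior point $\xi^0$, its Santaló point, for which the polar body $(Q-\xi^0)^\circ$ has its centroid at the origin [17].

**Lemma 3.5.** *There is an absolute integer constant $C_1$ such that the following holds for $d\ge2$ and $\varepsilon\in(0,1)$. Every inequality system defining a nonempty polytope $Q\subset\mathbb R^d$ has a subsystem of at most $(C_1/\varepsilon)^{(d-1)/2}$ rows whose solution set lies in $\xi^0+(1+\varepsilon)(Q-\xi^0)$ for some $\xi^0\in Q$.*

*Proof of Lemma 3.5.* We first find a few inequalities that are valid for $Q$ and give the inclusion. If $\dim Q\le1$, then $2d$ inequalities describe $Q$ exactly.

Otherwise, move the Santaló point of $Q$, taken in its affine hull, to the origin. Work in the linear span of $Q$. Applying [14] with $\varepsilon'=\varepsilon/(1+\varepsilon)\in(\varepsilon/2,1/2)$ gives a polytope $Z$ with $(1+\varepsilon)^{-1}Q^\circ\subseteq Z\subseteq Q^\circ$. Thus $Q\subseteq Z^\circ\subseteq(1+\varepsilon)Q$. Including the equations of the span, $Z^\circ$ is described by at most $2d+C_0^d(2/\varepsilon)^{(d-1)/2}$ inequalities.

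Each of these inequalities is implied by at most $d$ rows of the original system. Indeed, maximize its left-hand side over $Q$ and take the support of a basic optimal dual solution. The union of these supports is the desired subsystem. Its size is at most $d\,(2d+C_0^d(2/\varepsilon)^{(d-1)/2})$. Since $d\le2(d-1)$, this is at most $(C_1/\varepsilon)^{(d-1)/2}$ for a suitable $C_1$. ■

**Theorem 3.6.** *There is a constant $C_2$ such that, for $n_\xi\ge2$ and $\varepsilon\in(0,1)$, an $\varepsilon$-accurate list can be computed in time $L^{O((C_2/\varepsilon)^{(n_\xi-1)/2})}$.*

*Proof of Theorem 3.6.* Let $s=\lfloor(C_1/\varepsilon)^{(n_\xi-1)/2}\rfloor$. Take the union of the lists of Lemma 3.2 over all admissible $S$ with $|S|\le s$. There are at most $(l+1)^s$ such sets, and $\operatorname{rank}T_S\le s$. The time is $L^{O(n_\xi s)}$, and $n_\xi s\le(4C_1/\varepsilon)^{(n_\xi-1)/2}$.

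For the subsystem $S$ that Lemma 3.5 gives for $\Xi(x^*)$, we have
$$G_k^S(x^*)\le G_k(x^*)+\varepsilon\big(G_k(x^*)-c_k^\top\xi^0\big)\le G_k(x^*)+\varepsilon w_k(x^*).$$
By Lemma 3.2, this set is admissible and its list contains a tuple satisfying (3.2). ■

## 4 Application in the Classification of RO-CDDU

### 4.1 Approximability

**Theorem 4.1.** *Fix $n_y\ge0$ and $D,R,\kappa\in\{1,2,\dots,\infty\}$. Exactly one of the following cases applies to $\mathcal C(D,R,\kappa)$.*

*(i) If $D=1$, or if both $D$ and $\min\{R,\kappa\}$ are finite, the class is solvable in polynomial time.*

*(ii) If $D=\infty$ and $R=1$, it is strongly $\mathcal{NP}$-hard and has an FPTAS.*

*(iii) If $2\le D<\infty$ and $R=\kappa=\infty$, it is strongly $\mathcal{NP}$-hard and has a PTAS. It has no FPTAS unless $\mathcal P=\mathcal{NP}$, and no EPTAS unless $\mathrm{FPT}=\mathrm W[1]$.*

*(iv) If $D=\infty$ and $R\ge2$, it has no polynomial-time algorithm with a finite approximation ratio unless $\mathcal P=\mathcal{NP}$.*

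*Proof of Theorem 4.1.* The four conditions partition the parameter values. Part (i) is Proposition 3.3. The schemes in (ii) and (iii) follow from Proposition 3.1 with Theorems 3.4(ii) and 3.6, respectively; instances with $n_\xi=1$ are solved exactly. All hardness claims follow from Corollary 2.5. ■

Reference [5] deduces the absence of an FPTAS from strong $\mathcal{NP}$-hardness. Case (ii) shows that, for subclasses of this model, such a deduction also needs a gap between the optimal values of yes- and no-instances. Theorem 2.4 provides a gap and confirms the conclusion of [5] already in dimension two.

### 4.2 Running-Time Exponents

ETH asserts that, for some $\delta>0$, 3-SAT with $H$ variables cannot be decided in time $O(2^{\delta H})$. By [9], it implies that, for some $\delta_0\in(0,1]$, 3-colorability of $H$-vertex graphs cannot be decided in time $O(2^{\delta_0H})$.

**Theorem 4.2.** *Fix $n_y\ge0$ and assume ETH. There are constants $\gamma,C>0$ such that the following hold for all finite $D\ge2$ and all $R,\kappa\in\{1,2,\dots,\infty\}$.*

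*(a) If $\min\{R,\kappa\}$ is finite, then*
$$\gamma D\min\{R,\kappa\}\le e(D,R,\kappa,0)\le CD\min\{R,\kappa\}.$$

*(b) If $R\ge2$ and $\varepsilon\in(0,1/25]$ is rational, then*
$$\gamma\min\Big\{D+R,\ \frac{D\kappa}{\beta},\ \Big(\frac1{5\varepsilon}\Big)^{\frac{D-1}2}\Big\}\le e(D,R,\kappa,\varepsilon)\le C\min\Big\{D+R,\ D\kappa,\ \Big(\frac C\varepsilon\Big)^{\frac{D-1}2}\Big\}.$$
*Here $\beta=1+\log\kappa/\log(1/\varepsilon)$, and the middle terms are omitted when $\kappa=\infty$.*

*The upper bounds do not require ETH.*

*Proof of Theorem 4.2.* The upper bounds follow from Propositions 3.1 and 3.3 and Theorems 3.4(i) and 3.6.

For the lower bounds, fix the four parameters and write $e$ for the exponent. Call an integer $n\ge2$ *embeddable* if a reduction of Section 2, with all parameters other than $N$ fixed, maps MC with $n$ classes into $\mathcal C(D,R,\kappa)$ so that a $(1+\varepsilon)$-approximation decides MC. Call $0$ and $1$ embeddable as well. We claim that, for a constant $\gamma_0>0$,
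$$e\ge\gamma_0\max\{1,n\}\qquad\text{for every embeddable }n.\tag{4.1}$$

For $n\le1$, this follows from $e\ge1$. For $n\ge2$, we use the usual grouping argument [6]. Given a graph with $H$ vertices, add isolated vertices and split the vertex set into $n$ groups of size $\lceil H/n\rceil$. Let class $j$ consist of the $N=3^{\lceil H/n\rceil}$ colorings of group $j$. Join two colorings of different groups if together they are proper. Multicolored cliques then correspond to proper 3-colorings.

Suppose that an $O(L^\alpha)$-time algorithm exists, with $\alpha\ge1$. Building the instance, running the algorithm, and evaluating $F$ at its output take time $O(N^{c\alpha})=O(2^{2c\alpha H/n})$, where $c\ge1$ is an absolute constant. Hence $2c\alpha/n>\delta_0$. This proves (4.1) with $\gamma_0=\delta_0/(2c)$.

(a) Put $m=\min\{R,\kappa\}$. If $D\ge6$, take $q=\lfloor(D-4)/2\rfloor\ge D/7$. Theorem 2.3(i) with $K=m$ shows that $qm$ is embeddable. If $D\le5$, the planar instance in the proof of Corollary 2.5(iii) shows that $n=\lfloor m/2\rfloor$ is embeddable, and $Dm\le5(2n+1)\le15\max\{1,n\}$. In both cases, (4.1) gives the bound.

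(b) Let $\Phi$ be the minimum on the left-hand side. Put $\delta=5\varepsilon\le\sqrt\varepsilon$ and $E=\delta^{-(D-1)/2}$. Since $4(1+\varepsilon)<4+\delta$, a $(1+\varepsilon)$-approximation distinguishes the two cases of Theorem 2.4.

For any $\nu$, take a maximal set of rational points in the unit ball of $\mathbb R^\nu$ with pairwise distances at least $\sqrt\delta$. This set is finite. The closed balls of radius $\sqrt\delta$ around its points cover all rational points of the unit ball, and hence the whole ball. Comparing volumes shows that the set has at least $\delta^{-\nu/2}$ points. We use a subset of it in Theorem 2.4, with parameters chosen as follows.

* If $\kappa\ge E$, take $g=1$, $\nu=D-1$, and $K=\lceil E\rceil$.
* If $\kappa<E$, take $K=\kappa$, and let $\nu$ be the least positive integer with $\delta^{-\nu/2}\ge\kappa$. Then $\nu\le D-1$, and $\nu\le1+2\log\kappa/\log(1/\delta)$ gives $\nu+2\le4\beta$. Take $g=\lfloor(D+1)/(\nu+2)\rfloor$. Since $g\ge1$, we have $g\ge D/(8\beta)$.

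In both cases, $n_\xi\le D$, $K\le\kappa$, and $gK\ge\Phi/8$. By Theorem 2.4, $n_1=\min\{gK,\lfloor R/2\rfloor\}$ is embeddable. Since $R\ge2$, Theorem 2.3(ii) shows that $n_2=\lfloor D/2\rfloor-1$ is also embeddable.

If $n_1=gK$, then $n_1\ge\Phi/8$. Otherwise $n_1=\lfloor R/2\rfloor$, and
$$\Phi\le D+R\le(2n_2+3)+(2n_1+1)\le8\max\{1,n_1,n_2\}.$$
In either case, (4.1) gives $e\ge\gamma_0\Phi/8$. ■

For $R=1$, which part (b) excludes, Theorem 3.4(ii) bounds the approximation exponent by a constant for every $\varepsilon>0$. Under ETH, the exact exponent still grows linearly in $D$.

## 5 Conclusions

For bounded instances with nonnegative costs and a fixed number of integer variables, we have refined the strong $\mathcal{NP}$-hardness of RO-CDDU into four approximability classes. Under ETH and for $D\ge2$, we have determined the exponent of exact solution up to a constant factor. For approximation, two gaps remain in Theorem 4.2(b): the constant in the base of the term $(\Theta(1)/\varepsilon)^{(D-1)/2}$, and the factor $\beta$ when the number of pieces is bounded.
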